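# BOUNDS FOR SHORTENED FORMS OF GALE'S CRITERION ON AN UNDIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Lower and upper bounds are given for the following problem. A network with $n$ nodes and symmetric capacities is fixed, and its supplies and demands are to be announced later. By Gale's theorem [1], they can be met if and only if one inequality holds for each set of nodes. Fujisawa [2] set this criterion aside as unusable on large networks, and showed instead that his primal-dual method detects infeasibility by itself. Suppose that only $N$ valid linear inequalities may be written down in advance, and that every requirement satisfying them must become feasible when the capacities are multiplied by $\alpha$. How small can $\alpha$ be?

Such a system is now called a congestion approximator, and it is a basic tool of fast flow algorithms [3]. Räcke's theorem [4] gives $\alpha=O(\log n)$ with polynomially many inequalities. For a laminar family of sets, Hajiaghayi [5] has shown that $\log n$ is the exact worst-case order. Lower bounds for trees do not apply to arbitrary systems, however.

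Put $\lambda=\log\log N$. We prove two results for large $n$.

**Lower bound (Theorem 1).** There are absolute constants $c,\delta_0>0$ such that, for $n\le N\le 2^{n^{\delta_0}}$, some network forces

$$\alpha\ \ge\ c\,\frac{\log n}{\lambda^{3/4}(\log\lambda)^{1/4}}$$

on every system of $N$ linear inequalities, whether or not they come from cuts.

**Upper bound (Theorem 2).** If $\sqrt{\log n}\le\lambda\le\log n$, every network with symmetric capacities has at most $N$ of Gale's inequalities which give $\alpha=O(\log^3 n/\lambda^{5/2})$. This is an existence statement.

Thus Räcke's bound is optimal among all systems of polynomial size, up to a factor $(\log\log n)^{3/4+o(1)}$. For $N=2^{n^\delta}$ with fixed $0<\delta\le\delta_0$, the worst-case factor lies between $(\log n)^{1/4-o(1)}$ and $O(\sqrt{\log n})$. So many inequalities always beat the logarithm, but they do not always give a constant. We know of no published bound of either kind. The sources of the methods are given in the conclusions.

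## FORMULATION OF THE PROBLEM

A network is a finite connected graph with node set $V$. Each arc $e$ has a capacity $c_e>0$, available in either direction. Parallel arcs may be merged. A *demand* is a vector $b\in\mathbb R^V$ with sum zero. It is *feasible* if it is the vector of net outflows of a flow within the capacities. For $f:V\to\mathbb R$ and $S\subseteq V$ put

$$\|f\|=\sum_{e=xy}c_e|f(x)-f(y)|,\qquad c(S)=\|1_S\|. \tag{1}$$

Gale's theorem states that $b$ is feasible if and only if $|b(S)|\le c(S)$ for all $S$.

A system of linear inequalities has *quality* $\alpha$ if every feasible demand satisfies it, and $b/\alpha$ is feasible for every demand $b$ which satisfies it. For a family $\mathcal F$ of node sets, define the seminorm (possibly infinite)

$$\|f\|_{\mathcal F}=\inf\Big\{\sum_{T\in\mathcal F}|\gamma_T|\,c(T)\ :\ f-\sum_{T\in\mathcal F}\gamma_T1_T\text{ is constant}\Big\}.$$

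**Lemma 1.**

(a) The maximum of $\langle b,f\rangle$ over feasible $b$ is $\|f\|$.

(b) If $\mathcal F$ contains all nontrivial level sets $\{f>\theta\}$, then $\|f\|_{\mathcal F}\le\|f\|$.

(c) If $\|1_S\|_{\mathcal F}\le\alpha c(S)$ for all $S$, then the inequalities $\pm b(T)\le c(T)$, $T\in\mathcal F$, have quality $\alpha$.

*Proof.* The pairing $\langle b,f\rangle$ is the sum over the arcs of the flow times the drop of $f$. It is largest when each arc is saturated downhill, which gives (a). For (b), write $f$ as a constant plus the integral of the indicators of its level sets, and note that $\int c(\{f>\theta\})\,d\theta=\|f\|$. In (c) the inequalities imply $|b(S)|\le\alpha c(S)$, and Gale's theorem applies. (Q.E.D.)

We write $\log$ for the logarithm to base 2. The distribution of a random node $Y$, regarded as a vector, is denoted by $[Y]$.

## CELLS

We first build a network which carries a flow in any one of $d$ coordinate directions, while every linear function with slopes in $[-1,1]$ extends to it with bounded norm. On an ordinary lattice that norm would be $d$.

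Fix an integer $m\ge2$ and put $H=8m^2$, $L=H^2$. Let $Q_d=\{0,\dots,L\}^d$. Let $U$ be uniform on $\{0,\dots,L-1\}^d$, and let $U^{(k)}$ be $U$ with its $k$-th coordinate replaced by $0$.

A *$d$-cell* is a capacitated graph, not necessarily connected, with *lower terminals* $x^-$ and *upper terminals* $x^+$ for $x\in Q_d$. Its arcs have an acyclic orientation in which no arc enters a lower terminal or leaves an upper one. Flows may still use arcs in either direction. Three conditions are required.

**(A)** The capacities, read as a flow along the orientation, have net outflow $\nu(x)$ at $x^-$, $-\nu(x)$ at $x^+$, and zero elsewhere, for some $\nu\ge0$. Put $|\nu|=\sum_x\nu(x)$.

**(B)** For every $\xi\in[-1,1]^d$ there is a function, nondecreasing along every arc, equal to $\langle\xi,x\rangle$ at $x^-$ and to $H+\langle\xi,x\rangle$ at $x^+$.

**(C)** Each of the following demands, taken alone, is feasible:

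$$H^{-1}\big([U^-]-[U^+]\big), \tag{2a}$$

$$[U^-]-[(U+e_k)^-]\qquad(1\le k\le d), \tag{2b}$$

$$L^{-1}\big([(U^{(k)})^-]-[U^-]\big)\qquad(1\le k<d). \tag{2c}$$

Notice that (2b) sends the amount $1/L$ from the face $x_k=0$ to the face $x_k=L$.

**Lemma 2.** There is an $m$-cell with $H|\nu|\le11$ and with $m^{O(m^2)}$ arcs.

*Proof.* A single arc of capacity $1/H$ is a $0$-cell. Given a $d$-cell with $d<m$, we construct a $(d+1)$-cell. Put

$$K=2H,\qquad M=K(H-4m),\qquad A=KL .$$

An *index* is a tuple $(\tau,a,t,u)$ of integers and integer vectors with

$$0\le\tau<M,\quad 0\le a<A,\quad t\in\{0,\dots,L^2-1\}^d,\quad u\in\{0,\dots,L-1\}^d .$$

Its *address* is $(\lfloor t/L\rfloor,\lfloor a/K\rfloor)\in Q_{d+1}$. The address of a uniform index is uniform on $\{0,\dots,L-1\}^{d+1}$. Let $w$ be $L$ divided by the number of indices.

For each index take a plus copy and a minus copy of the $d$-cell, with capacities multiplied by $w$. Identify their terminals with nodes called *junctions*, as follows:

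$$\begin{aligned}
\text{plus:}\quad&x^-=(\tau,\,a,\,t+x,\,t-u),&&x^+=(\tau+1,\,a+1,\,t+x,\,t-u);\\
\text{minus:}\quad&x^-=(\tau,\,a,\,t+u,\,t-x),&&x^+=(\tau+1,\,a-1,\,t+u,\,t-x).
\end{aligned}\tag{3}$$

Junctions with the same name are the same node. Add new terminals $z^\pm$ for $z=(z',z_{d+1})\in Q_{d+1}$. Call a junction $J=(\tau,a,y,y')$ *near* $z$ if

$$|a/K-z_{d+1}|\le1,\qquad |y/L-z'|_\infty\le2,\qquad |y'/L-z'|_\infty\le2 .$$

All further arcs will have the form $z^-\to J$, $J\to z^+$ or $z^-\to z^+$, with $J$ near $z$. The orientation is therefore acyclic.

*Condition (B).* Let the slope vector be $(\xi,2\rho-1)$, where $\xi\in[-1,1]^d$ and $0\le\rho\le1$. Give the junction $(\tau,a,y,y')$ the value

$$2m+\frac{\tau+(2\rho-1)a}{K}+\frac{\rho\langle\xi,y\rangle+(1-\rho)\langle\xi,y'\rangle}{L}. \tag{4}$$

On the terminals of a plus copy, (4) is a constant plus $\rho/L$ times the function given by (B) for $\xi$. On a minus copy it is a constant plus $(1-\rho)/L$ times the function for $-\xi$. Hence it extends monotonically into all copies.

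If $J$ is near $z$, then (4) differs by at most $2d+1\le2m$ from the prescribed value at $z^-$ plus $2m+\tau/K$. Since $0\le\tau/K\le H-4m$, it lies between the prescribed values at $z^-$ and $z^+$. This proves (B), whichever further arcs of the stated forms are added.

*Condition (A).* For fixed $t,u$, the plus copies form maximal chains $(\tau,a),(\tau+1,a+1),\dots$, and the minus copies form maximal chains $(\tau,a),(\tau+1,a-1),\dots$. In a chain, the upper terminals of each copy are the lower terminals of the next.

For the first copy of each chain, with address $z$, join $z^-$ to each $x^-$ with capacity $w\nu(x)$. For the last copy, with address $z$, join each $x^+$ to $z^+$ with capacity $w\nu(x)$. The capacities are now conserved at the junctions.

For given $(a,t,u)$, the number of chains beginning with such a copy equals the number ending with one. Both numbers are $2$ if $0<a<A-1$, and $M+1$ otherwise. Hence (A) holds. The total outflow of the lower terminals is at most $2L|\nu|(1/M+1/A)$.

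A *link* is a path $z^-\to J\to z^+$, or an arc $z^-\to z^+$, of constant capacity $\gamma$. Adding a link preserves (A) and raises the total outflow by $\gamma$. A link through $J$ allows a supply or demand of size $\gamma$ to be moved from $J$ to $z^-$.

*Demand (2a).* Send $w/H$ through every chain, using (2a) in each copy. The arcs at the ends of the chain suffice, because feasibility of (2a) implies $\nu\ge[U]/H$. Two chains beginning and two ending at each $(a,t,u)$ account for $2L/M\ge1$ times the new demand (2a). The surplus is the same at $z^-$ as at $z^+$, and its total is at most $2L/(HA)=1/L$. Return it through links $z^-\to z^+$, and scale the flow down.

*Demands (2b) and (2c) for $k\le d$.* Fix $\ell\in\{0,\dots,L\}$. In the copies with $t_k<\ell L$, route $w$ times (2b) in each plus copy and its negative in each minus copy. Average over $u$, and let $u'$ be an independent copy of $u$. By (3), the terms at $(\tau,a,t+u,t-u')$ cancel. For each $(\tau,a,t)$ there remains a fixed multiple of

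$$Z(t)-Z(t+e_k),\qquad Z(t)=[(\tau,a,t+u,t-u'-e_k)] .$$

The sum over $t_k$ telescopes. It leaves a supply $1/L$ at $t_k=0$ and a demand $1/L$ at $t_k=\ell L$. Move these to the lower terminals $(\lfloor t/L\rfloor,\lfloor a/K\rfloor)$ by links.

The choice $\ell=L$ gives the new (2b). The average over $\ell\in\{0,\dots,L-1\}$ gives the new (2c). Each of these needs links of total capacity $2/L$.

*Demand (2b) for $k=d+1$.* Route $w$ times (2a) in each plus copy and its negative in each minus copy. Let $B(\tau,a)=[(\tau,a,t+u,t-u')]$, with $t,u,u'$ uniform. The resulting demand is

$$\frac{L}{HMA}\sum_{\tau=1}^{M}\big(B(\tau,-1)+B(\tau,0)-B(\tau,A-1)-B(\tau,A)\big).$$

Its total supply is $2L/(HA)=1/L$. Links of total capacity $2/L$ move the supply to the lower terminals $(\lfloor t/L\rfloor,0)$ and the demand to $(\lfloor t/L\rfloor,L)$. This proves (C).

The links have total capacity at most $(4d+3)/L$. Therefore the new cell satisfies

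$$H|\nu'|\le H|\nu|\Big(\frac H{H-4m}+\frac1H\Big)+\frac{4d+3}{H}\le\Big(1+\frac2m\Big)H|\nu|+\frac1m .$$

After $m$ steps, $H|\nu|\le\frac32e^2-\frac12<11$. Each step multiplies the number of arcs by $m^{O(m)}$. (Q.E.D.)

## FLAGS

Let $m$ be large. Choose a prime $p$ with $(4m)^{10}<p\le2(4m)^{10}$, and put

$$\varepsilon=p^{-m^2/20},\qquad \eta=p^{-m^2/100}. \tag{5}$$

A *flag* is a chain $\omega=(\omega_1\subset\dots\subset\omega_{m-1})$ of subspaces of $\mathbb F_p^m$ with $\dim\omega_k=k$. The set $\Omega$ of flags satisfies

$$|\Omega|=\prod_{i=1}^m(1+p+\dots+p^{i-1})\le(p+1)^{m(m-1)/2}.$$

A *$k$-panel* is a set of $p+1$ flags which agree except in $\omega_k$. Two flags in a common panel are *adjacent*.

Any two flags are joined by at most $m^2$ steps between adjacent flags. Indeed, a given hyperplane $P$ can be made the last member: starting at the first $\omega_k\not\subset P$, replace $\omega_k$ by $\omega_{k+1}\cap P$, and continue upward, with $\omega_m=\mathbb F_p^m$. One then proceeds inside $P$.

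**Lemma 3.** Let $X$ be a set of at most $\varepsilon|\Omega|$ flags and $\Pi$ any set of panels. Let $\partial$ be the set of flags $\omega$ having a panel $\pi\ni\omega$ for which exactly one of $\omega\in X$, $\pi\in\Pi$ holds. Then $|\partial|\ge|X|/2$.

*Proof.* Suppose not, and put $X^\circ=X\setminus\partial$, so that $|\partial|<|X^\circ|$. A panel meeting $X^\circ$ belongs to $\Pi$, and hence lies in $X^\circ\cup\partial$. For each $k$, fewer than $2|X^\circ|/(p+1)$ of the $k$-panels therefore meet $X^\circ$.

As long as some panel contains a positive number, smaller than $(p+1)/2m$, of the remaining flags of $X^\circ$, delete these flags. Each panel is used at most once, so fewer than $|X^\circ|$ flags are deleted. In the nonempty set which remains, each flag has at least $s=(p+1)/4m$ companions in each of its panels.

We claim that such a set has at least $s^{m(m-1)/2}$ members. Starting from a member $\omega$, replace $\omega_1,\dots,\omega_{m-1}$ in this order by different subspaces $\omega_1',\dots,\omega_{m-1}'$, staying in the set. There are at least $s^{m-1}$ ways to do so. They end in different hyperplanes, because $\omega'_{k-1}=\omega'_k\cap\omega_k$. The members with a given hyperplane have the same property in dimension $m-1$, and the claim follows by induction.

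Thus $|X|\ge(4m)^{-m^2/2}|\Omega|>\varepsilon|\Omega|$, a contradiction. (Q.E.D.)

## FLAG NETWORK

For each flag $\omega$, stack $L$ copies of the cell of lemma 2, identifying the upper terminals of each with the lower terminals of the next. Denote the terminals by $(\tau,\omega,x)$, where $0\le\tau\le L$ and $x\in Q_m$. Join a common source $P_0$ to $(0,\omega,x)$, and join $(L,\omega,x)$ to a common sink $P_1$, both with capacity $\nu(x)$. The arcs so obtained form the *column* of $\omega$.

Identify $(\tau,\omega,x)$ with $(\tau,\omega',x)$ whenever $\omega,\omega'$ share a $k$-panel and $x_k=0$. Divide all capacities by $|\nu||\Omega|$ and discard isolated nodes. Call the result $D$.

The network $D$ has $m^{O(m^2)}$ arcs. Its capacities form an acyclic flow of value 1 from $P_0$ to $P_1$, so it is connected. Each column by itself is such a flow of value $1/|\Omega|$.

For a function $f$ on $D$, let $\Delta f=f(P_1)-f(P_0)$. Let $\|f\|_\omega$ be $|\Omega|$ times the contribution of the column of $\omega$ to $\|f\|$. Writing $\mathbb E_\omega$ for the average over flags, we have

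$$\|f\|=\mathbb E_\omega\|f\|_\omega,\qquad \|f\|_\omega\ge|\Delta f| . \tag{6}$$

Let $\tau$ be uniform on $\{0,\dots,L-1\}$. For a flag $\omega$ and its $k$-panel $\pi$ define

$$\hat f(\omega)=H\,\mathbb E f(\tau,\omega,U),\qquad \hat f(\pi)=H\,\mathbb E f(\tau,\omega,U^{(k)}).$$

By the identifications, $\hat f(\pi)$ does not depend on the choice of $\omega\in\pi$. Routing (2c) in all $L$ cells of the column gives

$$|\hat f(\omega)-\hat f(\pi)|\le H|\nu|\,\|f\|_\omega\le11\|f\|_\omega . \tag{7}$$

Give independent uniform signs $v(W)=\pm1$ to the subspaces $W$ with $m/3\le\dim W\le2m/3$, and put $v(W)=0$ for the others. In each of these dimensions $k$ there are $q_k\ge p^{k(m-k)}\ge q:=p^{2m^2/9}$ subspaces. Put

$$\Sigma(\omega)=\sum_k v(\omega_k),\qquad \sigma(\omega)=\operatorname{sgn}\Sigma(\omega).$$

Define a random vector $b$ on $D$ by

$$\langle b,f\rangle=\mathbb E_\omega(\sigma\hat f)-(\mathbb E_\omega\sigma)(\mathbb E_\omega\hat f). \tag{8}$$

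It annihilates constants, and so is a demand.

**Lemma 4.** There is a function $F$, depending on the signs and nondecreasing along every arc, with $F(P_0)=0$, $F(P_1)=1$ and

$$|\langle b,F\rangle|\le m,\qquad \mathbb E\langle b,F\rangle\ge c_1\sqrt m ,$$

where $c_1>0$ is absolute.

*Proof.* Put

$$F(\tau,\omega,x)=\frac{mL+H\tau+\sum_{k<m}v(\omega_k)x_k}{2mL+HL}.$$

This respects the identifications and lies in $[0,1]$. By (B) it extends monotonically into the cells. We have $\hat F=\kappa\Sigma+\text{constant}$, where

$$\kappa=\frac{H(L-1)}{2L(H+2m)}\in\Big[\frac14,\frac12\Big].$$

Since $|\Sigma|\le m$, the first bound follows. For each flag, $\Sigma(\omega)$ is a sum of at least $m/4$ independent signs, so $\mathbb E|\Sigma(\omega)|\ge\sqrt{m/12}$. Also $\mathbb E|\mathbb E_\omega\Sigma|\le\sqrt{m/q}\le1$. The second bound now follows from (8). (Q.E.D.)

**Lemma 5.** For every fixed $f$ on $D$ we can write $\langle b,f\rangle=Y_1+Y_2$, where

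$$|Y_1|\le176\big(\|f\|-|\Delta f|\big)+\eta\|f\| \tag{9a}$$

for all signs, and

$$\mathbb E\,e^{sY_2}\le\exp\big(s^2\eta^2\|f\|^2/2\big)\qquad(s\in\mathbb R). \tag{9b}$$

*Proof.* Move each $\hat f(\pi)$ to the nearest point of the interval spanned by the values of $\hat f$ on the flags of $\pi$. This preserves (7).

Let $\theta_+$ be the least number such that $\hat f>\theta_+$ on at most $\varepsilon|\Omega|$ flags. Let $\theta_-$ be the greatest number such that $\hat f<\theta_-$ on at most $\varepsilon|\Omega|$ flags. Let $g$ be $\hat f$ truncated to $[\theta_-,\theta_+]$. Define $Y_1$ and $Y_2$ by putting $\hat f-g$ and $g$, respectively, in place of $\hat f$ in (8).

For $\theta\ge\theta_+$, apply lemma 3 to the flags and the panels on which $\hat f>\theta$, obtaining a set $\partial_\theta$. By (7), a flag $\omega$ belongs to $\partial_\theta$ only for $\theta$ in an interval of length $22\|f\|_\omega$.

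All the sets $\partial_\theta$ lie in the set $\Omega'$ of flags equal or adjacent to one with $\hat f>\theta_+$, and $|\Omega'|\le mp\varepsilon|\Omega|$. Integrating over $\theta$ and using (6), we get

$$\mathbb E_\omega(\hat f-\theta_+)_+\le44\,\mathbb E_\omega\big(1_{\Omega'}\|f\|_\omega\big)\le44\big(\|f\|-|\Delta f|+mp\varepsilon\|f\|\big).$$

The lower tail satisfies the same bound. Since $|Y_1|\le2\mathbb E_\omega|\hat f-g|$ and $176mp\varepsilon\le\eta$, (9a) follows.

Next choose a path of at most $m^2$ steps for each pair of flags. Take a uniform pair and apply a uniform element of $GL_m(\mathbb F_p)$ to its path. The ends are still independent and uniform, and each flag on the path is uniform. By (7),

$$\varepsilon^2(\theta_+-\theta_-)\le\mathbb E_{\omega,\omega'}|\hat f(\omega)-\hat f(\omega')|\le22m^2\|f\| .$$

Now $Y_2=\mathbb E_\omega\big(\sigma(g-\mathbb E_\omega g)\big)$ is odd in the signs, and so has mean zero. Changing the sign of one $k$-dimensional subspace changes it by at most $2(\theta_+-\theta_-)/q_k$.

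For a centered function of independent variables with differences bounded by $a_i$, the bounded differences inequality [6] gives $\mathbb E e^{sY}\le\exp(s^2\sum a_i^2/8)$. Here

$$\frac14\sum a_i^2\le\frac{m(\theta_+-\theta_-)^2}{q}\le484\,m^5p^{-m^2/45}\|f\|^2\le\eta^2\|f\|^2$$

for large $m$. This is (9b). (Q.E.D.)

## PROOF OF THE LOWER BOUND

The main term in (9a) is the excess $\|f\|-|\Delta f|$. When $D$ is substituted into itself these terms telescope, whereas the gains of lemma 4 add up.

**Theorem 1.** There are absolute constants $c,\delta_0>0$ with the following property. For large $n$ and $n\le N\le2^{n^{\delta_0}}$, there is a network with at most $n$ nodes on which a system of $N$ linear inequalities can have quality $\alpha$ only if

$$\alpha\ge c\,\frac{\log n}{\lambda^{3/4}(\log\lambda)^{1/4}},\qquad\lambda=\log\log N .$$

*Proof.* Let $m$ be least with $m^{m^2/10}\ge(\log N)^2$. Then $\eta\le(\log N)^{-2}$ and $m^2\log m=\Theta(\lambda)$, so $D$ has $2^{O(\lambda)}$ arcs.

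Let $G_0$ be one oriented arc of capacity 1. Obtain $G_{i+1}$ from $G_i$ by replacing each arc $e$ with a copy of $D$, from its tail to its head, with capacities multiplied by $c_e$. The capacities of every $G_i$ form a flow of value 1. If $\delta_0$ is small, we can choose $h=\Theta(\log n/\lambda)$, with $1\le h\le\log n$, such that $G_h$ has at most $n$ nodes.

For each arc $e$ of $G_0,\dots,G_{h-1}$, take an independent pair $(b_e,F_e)$ on its copy of $D$. Put $b=\sum_ec_eb_e$, a demand on $G_h$.

Define $F$ to be $0$ and $1$ at the ends of $G_0$. If $F$ rises by $\Delta_eF$ along $e$, extend it to the copy replacing $e$ as its value at the tail plus $(\Delta_eF)F_e$. Then $F$ is monotone, so $\sum_{e\in G_i}c_e\Delta_eF=1$ for every $i$. In particular $\|F\|=1$ on $G_h$. Moreover

$$\langle b,F\rangle=\sum_ec_e(\Delta_eF)\langle b_e,F_e\rangle,$$

and $\Delta_eF$ is independent of $(b_e,F_e)$. By lemma 4, this sum is at most $hm$ and has mean at least $c_1h\sqrt m$. Hence

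$$\Pr\big(\langle b,F\rangle\ge c_1h\sqrt m/2\big)\ge\frac{c_1}{2\sqrt m}. \tag{10}$$

Now fix $f$ on $G_h$, and let $W_i$ be the norm of its restriction to $G_i$. By (6), $W_0\le\dots\le W_h=\|f\|$. Apply lemma 5 in every copy, with weight $c_e$. The terms $Y_1$ contribute at most

$$\sum_{i<h}\big(176(W_{i+1}-W_i)+\eta W_{i+1}\big)\le177\|f\| .$$

The terms $Y_2$ are independent. Their variance parameters in (9b) sum to at most $\eta^2\sum_{i<h}W_{i+1}^2\le\eta^2h\|f\|^2$. Therefore

$$\Pr\big(\langle b,f\rangle>178\|f\|\big)\le e^{-1/(2\eta^2h)}\le e^{-(\log N)^3/2}. \tag{11}$$

Consider $N$ inequalities $\langle\,\cdot\,,f_j\rangle\le\beta_j$ of quality $\alpha$. By lemma 1(a), $\beta_j\ge\|f_j\|$. The bound (10) exceeds $N$ times the bound (11). For some outcome, therefore, $b/178$ satisfies all the inequalities while $\langle b,F\rangle\ge c_1h\sqrt m/2$.

Since $\|F\|=1$, lemma 1(a) gives $\alpha\ge c_1h\sqrt m/356$. Finally $\sqrt m=\Theta\big((\lambda/\log\lambda)^{1/4}\big)$. (Q.E.D.)

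## CONDITIONING OF A RANDOM CUT

We turn to the upper bound, with fresh notation. Let a network with at most $n$ nodes be given. Let $\mathcal S$ be a nonempty collection of sets with $1\le c(S)\le2$, and let $S$ be uniform in $\mathcal S$. Write $S(x)$ for its indicator and put

$$d(x,y)=\Pr\big(S(x)\ne S(y)\big).$$

Contract the arcs cut by no member of $\mathcal S$. Sets of the contracted network lift to sets of the same capacity, so we may work there. Every arc $e=xy$ now has $d_e=d(x,y)>0$ and, after merging parallel arcs, $c_e\le2$. Define

$$\mu(x)=\frac1n+\sum_{e\ni x}c_ed_e,\qquad\Lambda=\ln(5n). \tag{12}$$

Since $\sum c_ed_e=\mathbb E\,c(S)\le2$, we have $\mu(V)\le5$.

For $Z\subseteq V$ put

$$M_Z(x)=\mathbb E\big(S(x)\mid S\cap Z\big),\qquad v_Z(x)=\mathbb E\big(S(x)-M_Z(x)\big)^2=\mathbb E\,M_Z(x)\big(1-M_Z(x)\big).$$

The variance $v_Z$ does not increase when $Z$ grows. From the definitions,

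$$\mathbb E|S(x)-M_Z(x)|=2v_Z(x),\qquad |v_Z(x)-v_Z(y)|\le\mathbb E|M_Z(x)-M_Z(y)|\le d(x,y). \tag{13}$$

Call $x$ *active* if $v_Z(x)>n^{-2}$. For active $x$, let

$$\phi_x=\frac{S(x)-M_Z(x)}{\sqrt{v_Z(x)}},$$

a unit vector in the space of random variables. Fix a number $R\ge4$.

**Lemma 6.** Let $C\subseteq V$ be nonempty. By adding at most $6R^3\Lambda$ nodes to a given $Z$, we can ensure that the set $C'$ of active nodes of $C$ satisfies

$$\sum_{x\in C'}\mu(x)\langle\phi_x,\phi_z\rangle^2\le\frac{\mu(C)}{3R^3}\qquad(z\in C'). \tag{14}$$

*Proof.* If $z$ violates (14), add it to $Z$. The old $\phi_z$ becomes a function of the observed values. Each active $x$ therefore has its variance multiplied by at most $1-\langle\phi_x,\phi_z\rangle^2$. Hence

$$\sum_{x\in C}\mu(x)\ln\max\big(v_Z(x),\,e^{-1}n^{-2}\big)$$

falls by more than $\mu(C)/3R^3$. This sum ranges over an interval of length at most $2\Lambda\mu(C)$. (Q.E.D.)

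## PARTITION INTO SMALL SETS

Assume (14), write $v=v_Z$, and put $v_e=v(x)+v(y)$ for $e=xy$. Let

$$\Gamma=\frac{12\Lambda}{\sqrt{\log R}}. \tag{15}$$

**Lemma 7.** Every nonempty $X\subseteq C'$ has a nonempty subset $W$ with $\mu(W)\le\mu(C)/R$ such that the arcs between $W$ and $X\setminus W$ satisfy $\sum c_ev_e\le\Gamma\mu(W)$.

*Proof.* Suppose not. All sums below run over the nodes and arcs inside $X$. Put

$$\ell_e=d_e/v_e,\qquad w_e=c_ev_e^2/d_e .$$

Then $w_e\ell_e=c_ev_e$ and $\sum_{e\ni x}w_e\ell_e^2\le\mu(x)$. Write $\nabla_ef=f(x)-f(y)$, $\mathcal E(f)=\sum w_e(\nabla_ef)^2$ and $|f|_2^2=\sum\mu(x)f(x)^2$.

Consider the continuous-time walk on $X$ which crosses $e$ from $x$ at rate $w_e/\mu(x)$. It is reversible with respect to $\mu$. Let $p_t^z$ be its density with respect to $\mu$ at time $t$, when started at $z$. Let $\mathbb E_z$ denote the average with weights $\mu(z)/\mu(X)$, and put

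$$\kappa(t)=\mathbb E_z\sum_x\mu(x)p_t^z(x)\langle\phi_z,\phi_x\rangle .$$

We shall obtain contradictory bounds on $\kappa(T)$ at $T=\Lambda/\Gamma^2$.

*Upper estimate.* Let $f\ge0$ have support of weight at most $\mu(C)/R$. Apply the supposition to the level sets of $f^2$, and then use the Cauchy-Schwarz inequality:

$$\Gamma|f|_2^2\le\sum w_e\ell_e|\nabla_e(f^2)|\le\sqrt{2\mathcal E(f)}\,|f|_2 .$$

Put $\theta=R/\mu(C)$ and take $f=(p_t^z-\theta)_+$. Its support has weight at most $1/\theta$. Also $|f|_2^2\ge|p_t^z|_2^2-2\theta$ and $\mathcal E(f)\le\mathcal E(p_t^z)$. Thus

$$\frac d{dt}|p_t^z|_2^2=-2\mathcal E(p_t^z)\le-\Gamma^2\big(|p_t^z|_2^2-2\theta\big).$$

As $|p_0^z|_2^2\le n$, we get $|p_T^z|_2^2\le2\theta+1/5\le3\theta$. By (14) and the Cauchy-Schwarz inequality,

$$\kappa(T)\le\sqrt{3\theta\cdot\mu(C)/3R^3}=1/R. \tag{16}$$

*Lower estimate.* Define

$$g_z(x)=\frac{d(z,x)}{v(z)+d(z,x)} .$$

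By (13), the denominator is at least $v(x)$, as well as at least $v(z)$. Hence, for $e=xy$,

$$|\nabla_eg_z|\le\frac{v(z)\,d_e}{(v(z)+d(z,x))(v(z)+d(z,y))}\le\frac{d_e}{\max(v(x),v(y))}\le2\ell_e .$$

The residuals $S-M_Z$ at $z$ and at $x$ are at squared distance at most $d(z,x)$. Normalizing them gives

$$1-\langle\phi_z,\phi_x\rangle\le2\min\big(1,\ d(z,x)/v(z)\big)\le4g_z(x). \tag{17}$$

Abbreviate $p=p_t^z$, and work in the component of $z$, where $p>0$ for $t>0$. Put

$$I(t)=\sum w_e\,\nabla_ep\;\nabla_e\ln p=-\frac d{dt}\sum\mu(x)p(x)\ln p(x).$$

The last sum starts at $\ln(1/\mu(z))\le\ln n$ and never falls below $-\ln5$. So $\int_0^\infty I\,dt\le\Lambda$.

The logarithmic mean is at most the arithmetic mean, that is,

$$(\nabla_ep)^2\le\nabla_ep\;\nabla_e\ln p\cdot\frac{p(x)+p(y)}2 .$$

The Cauchy-Schwarz inequality now gives

$$\frac d{dt}\sum\mu(x)p(x)g_z(x)\le2\sum w_e\ell_e|\nabla_ep|\le\sqrt{2I(t)} .$$

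Since $g_z(z)=0$, integration and (17) yield $1-\kappa(t)\le4\sqrt{2t\Lambda}$. In particular $\kappa(t_0)\ge1/2$ for $t_0=1/(128\Lambda)$.

By the spectral theorem, $\kappa(t)$ is a convex combination of functions $e^{-st}$ with $s\ge0$. If $T\le t_0$, then $\kappa(T)\ge1/2$. Otherwise Jensen's inequality gives

$$\kappa(T)\ge\kappa(t_0)^{T/t_0}\ge R^{-128/144}.$$

Both cases contradict (16). (Q.E.D.)

**Lemma 8.** Under (14), $C$ has a partition whose parts are single nodes or have weight at most $\mu(C)/R$, such that the arcs between different parts satisfy

$$\sum c_ev_e\le(\Gamma+5)\mu(C).$$

*Proof.* Make each inactive node $x$ a part. The capacities at $x$ total at most $2n$, so (13) gives

$$\sum_{e\ni x}c_ev_e\le4n\,v(x)+\sum_{e\ni x}c_ed_e\le5\mu(x).$$

Then remove sets from $C'$ by lemma 7 until nothing remains. (Q.E.D.)

## SELECTION OF INEQUALITIES AND PROOF OF THE UPPER BOUND

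Put $h=\lceil\log(5n)/\log R\rceil$ and $r=6hR^3\Lambda+1$.

**Lemma 9.** There is a family $\mathcal F$ of at most $(h+1)n^22^r$ sets with

$$\mathbb E\|1_S\|_{\mathcal F}=O\big(h^2(\Gamma+1)\big).$$

*Proof.* Begin with the single cluster $V$ at level 0. For a cluster $C$ at a level below $h$, obtain $Z_C$ by applying lemma 6 to the set $Z$ of its parent, or to the empty set at the root. Then divide $C$ by lemma 8 into clusters of the next level. At level $h$ all clusters are single nodes, since $5R^{-h}\le1/n$. For these, let $Z_C$ be the parent's set together with the node itself. In all cases $|Z_C|\le r$.

Write $M_C$ for $M_{Z_C}$, and $P(C)$ for the parent of $C$. Telescoping gives

$$1_S=M_V+\sum_{i=1}^h\ \sum_{C\text{ at level }i}1_C\,\big(M_C-M_{P(C)}\big). \tag{18}$$

The term belonging to $C$ is determined by $S\cap Z_C$, and so is one of at most $2^r$ functions. Let $\mathcal F$ consist of the nontrivial level sets of all these functions. It has the stated size. By lemma 1(b), it remains to bound the sum of the expected norms of the terms of (18).

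By (13), $\mathbb E\|M_V\|\le2$. At each level, the arcs inside clusters contribute at most $2\sum c_ed_e\le4$.

Consider an arc $e=xy$ whose ends are first separated when a cluster $B$ is divided. For any lower cluster $C\ni x$, both $Z_C$ and $Z_{P(C)}$ contain $Z_B$. So (13) gives

$$\mathbb E|M_C(x)-M_{P(C)}(x)|\le4v_{Z_B}(x),$$

and likewise at $y$. The arc therefore contributes at most $4h\,c_e\big(v_{Z_B}(x)+v_{Z_B}(y)\big)$ over all later levels. By lemma 8, the sum over all arcs is at most $4h\cdot h\cdot5(\Gamma+5)$. (Q.E.D.)

**Theorem 2.** Let $n$ be large and $\sqrt{\log n}\le\lambda=\log\log N\le\log n$. Every network with symmetric capacities and at most $n$ nodes has a system of at most $N$ of Gale's inequalities with quality

$$O\big(\log^3n/\lambda^{5/2}\big).$$

In particular, for fixed $0<\delta<1$ and large $n$, quality $O(\delta^{-5/2}\sqrt{\log n})$ is attained with at most $2^{n^\delta}$ inequalities.

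*Proof.* Take $R=2^{\lambda/4}$. Then $h=O(\log n/\lambda)$ and $\Gamma=O(\log n/\sqrt\lambda)$. The bound of lemma 9 is therefore some $\alpha_0=O(\log^3n/\lambda^{5/2})$.

The capacity of a nontrivial cut lies between $c_e$ and $n^2c_e$, where $e$ is its largest arc. Hence the cuts fall into $O(n^2\log n)$ classes, within each of which the capacities differ by at most a factor 2.

Take one class as $\mathcal S$, and scale the capacities so that $1\le c(S)\le2$ on it. By lemma 9 and Markov's inequality, at least half of its members satisfy $\|1_S\|_{\mathcal F}\le2\alpha_0c(S)$. This relation is unaffected by the scaling. Remove these members and repeat. The class is exhausted after at most $n+1$ rounds.

By lemma 1(c), the union of the families over all rounds and classes gives quality $2\alpha_0$. The number of inequalities is $n^{O(1)}2^r$, where $r=O(2^{3\lambda/4}\log^2n)$. Since $\lambda\ge\sqrt{\log n}$, this is at most $2^{2^\lambda}=N$ for large $n$. (Q.E.D.)

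## CONCLUSIONS

Theorem 1 gives a precise form to the objection to Gale's criterion raised in [2]. However large a constant error is allowed, more than $2^{n^{\delta_0}}$ inequalities are needed on some large networks, and $\delta_0$ does not depend on that constant. Theorem 2 shows, on the other hand, that the logarithmic error of tree methods is not inherent in systems of this size.

Several ideas have been borrowed. Recursive substitution of a two-terminal network is familiar from the diamond graphs [7]. The splitting of a slope into shares $\rho$ and $1-\rho$ in (4) is the Riesz product representation of $\ell_\infty^d$ as a quotient of $L_1$. Turning such linear facts into finite examples is in the spirit of Johnson and Lindenstrauss [8] and of Makarychev and Makarychev [9]. The new steps in the lower bound are the realization of this quotient by a cell whose capacities form a flow, and the gluing of cells along flags.

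Lemma 6 is a logarithmic form of the conditioning argument of Barak, Raghavendra and Steurer [10]. Enumeration of the sides of a few chosen nodes also occurs in [5]. In lemma 7, the comparison of two decay rates follows Arora, Barak and Steurer [11], and the truncation is that of the spectral profile method [12]. The control of the speed of a walk by its entropy goes back to Varopoulos [13].

The bounds do not meet. For $N=2^{n^\delta}$ with small fixed $\delta$, the exponent of $\log n$ is located only between $1/4$ and $1/2$. For polynomial $N$, we have not decided whether quality $o(\log n)$ is possible on all networks. No efficient procedure for finding the inequalities of theorem 2 is claimed, and its proof uses the symmetry of the capacities.
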